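# Splitting of Monotone Operators in UMD Spaces and the Exact Rate of Deterministic Projection Methods in Bochner Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast a point close to two intersecting closed convex sets can be found in the Bochner space $L_r(E)$, where $E$ is reflexive and $1<r<\infty$. The methods are deterministic and may evaluate resolvents of either set with monotone kernels of their choice. This covers metric, generalized and Bregman projections. For sets that meet in the unit ball, the optimal worst-case distance to the sets after $n\ge2$ evaluations lies between $\beta_n/(4n+2)$ and $\beta_n/(2n-2)$. Here $\beta_n$ is the unconditionality constant of $E$-valued martingales with $n$ steps. Hence the rate $O(1/n)$ is attainable exactly when $E$ is a UMD space, and in $L_p[0,1]$, $1<p<\infty$, the optimal error is asymptotic to $(\max\{p,p'\}-1)/(2n)$. The upper bound comes from a splitting method for two maximal monotone operators that is valid in every reflexive space. For each $\gamma\in(1/2,1)$ we also construct a 2-uniformly convex, uniformly smooth space whose optimal rate is $n^{-\gamma}$.

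**Key Words:** Convex feasibility problem, monotone operator, splitting method, Bregman projection, UMD space, oracle complexity.

**Contents:** 1. Introduction; 2. Preliminaries; 3. Main Results; 4. Examples.

## 1. Introduction

Given closed convex subsets $C_1,C_2$ of a Banach space $X$, the Convex Feasibility Problem (CFP) asks for a point
$$x\in C_1\cap C_2. \tag{1.1}$$
Problems with more sets, and split feasibility problems, take this form in a product space. In turn, (1.1) is the normal cone case of the inclusion
$$0\in Ax+Bx, \tag{1.2}$$
where $A,B:X\to2^{X^*}$ are maximal monotone. A splitting method treats (1.2) by solving auxiliary problems that each involve only one of the two operators.

Petrot et al. [18] studied parallel methods for systems of such inclusions in Hilbert spaces. Oyewole, Jolaoso, Mewomo and Khan [17] proposed a parallel method, with a strong convergence theorem but no rate, in 2-uniformly convex and uniformly smooth spaces. This hypothesis is common in the subject, although it excludes $L_p$ for $p>2$, as Shehu [21] points out. It is natural to ask which geometric property really governs the speed of splitting.

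In Hilbert spaces, splitting of Douglas–Rachford type [12] has ergodic rate $O(1/n)$ [8]. In a $q$-uniformly convex, $p$-uniformly smooth space, accelerated gradient methods [5] applied to a power of the distance give the rate $n^{-(1+1/q-1/p)}$ for the CFP. In $L_p$ this is $n^{-1+|1/p-1/2|}$. Linear rates for Bregman projections are known under regularity assumptions on the sets [1].

We show that the governing property is the unconditionality of martingale differences (UMD). Let $\mathcal E_n(X)$ be the optimal worst-case error for (1.1) after $n$ resolvent evaluations, as defined in Section 3. For reflexive $E\neq\{0\}$ and $1<r<\infty$, we prove that
$$\lim_{n\to\infty}2n\,\mathcal E_n(L_r(E))=\text{the }L_r\text{-UMD constant of }E,$$
whether or not this constant is finite. We also determine $\mathcal E_n(L_r(E))$ up to an absolute factor for every $n\ge2$. The lower bound allows parallel evaluations, so it covers the method of [17] applied to two sets. Section 4 shows that the geometric hypothesis of [17] is neither necessary nor sufficient for the rate $O(1/n)$.

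The upper bounds hold in every reflexive space. The lower bound concerns deterministic methods in $L_r(E)$, and is not asserted for $E$ itself. We count evaluations, not the work of performing them or of choosing kernels. The kernels change from step to step, and in a general space we obtain them by an existence argument. For $L_p$ we also give an explicit $O(1/n)$ method that uses only translates of the duality mapping.

Several ideas come from earlier work. Extremal functions defined by martingales are Burkholder's method [4], which Foster, Rakhlin and Sridharan [7] brought to online learning. Kalton, Konyagin and Veselý [10] connected UMD with quadratic forms that are differences of convex functions. Sherman [22] used a joint primal–dual regularizer to overcome the lack of strong convexity in $\ell_\infty$. Our lower bound uses a resisting oracle [16] and a division into odd and even constraints, as in [23].

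## 2. Preliminaries

Throughout, Banach spaces are real, nonzero and reflexive, $1<r<\infty$, and $r'=r/(r-1)$. We write $L_r(E)=L_r([0,1];E)$. The normal cone of a set $C$ is $N_C$. On $X\times X^*$ put
$$c(x,y)=\langle x,y\rangle .$$
The Fitzpatrick function of a monotone operator $M$ is
$$F_M(u)=\sup_{z\in\operatorname{gr}M}\,[c(u)-c(z-u)].$$

**Lemma 2.1.** (i) [6] *If $M$ is maximal monotone, then $F_M$ is convex and lower semicontinuous, and $F_M\ge c$ with equality exactly on $\operatorname{gr}M$.*

(ii) [14] *Every minimal member of the family of convex functions majorizing $c$ is the Fitzpatrick function of a maximal monotone operator.*

A *kernel* is a maximal monotone operator $M$ such that $A+M$ has a zero for every maximal monotone $A$. A *call* to $A$ with kernel $M$ returns some pair $(x,x^*)$ with
$$x^*\in Ax,\qquad -x^*\in Mx.$$
This is an evaluation of a warped resolvent, cf. [3]. A call to a set $C$ means a call to $N_C$.

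If $J$ is the duality mapping of a smooth, strictly convex space, the kernels $J(\cdot-v)$ and $J-Jv$ give the metric and the generalized projection of $v$. A call to $C$ with kernel $\partial\varphi$, where $\varphi$ is continuous and convex, minimizes $\varphi$ on $C$. We call this a *Bregman projection*, without requiring $\varphi$ to be smooth or strictly convex.

**Lemma 2.2.** [13] *A maximal monotone operator $M$ with $F_M$ finite everywhere is a kernel.*

*Proof.* Let $A$ be maximal monotone. The function $F_M$ is continuous, and $F_A(x,y)\ge-F_M(x,-y)$. By separation there are $v,v^*,\alpha$ with
$$F_A(x,y)\ge\langle x,v^*\rangle+\langle v,y\rangle-\alpha\ge-F_M(x,-y).$$
Testing on the two graphs gives $\alpha\ge F_A(v,v^*)$ and $-\alpha\ge F_M(v,-v^*)$. Add these inequalities. Lemma 2.1(i) then yields $v^*\in Av$ and $-v^*\in Mv$. □

All random variables below live on finite probability spaces. A martingale $f_0,\dots,f_n$ starts from a constant, and its differences are $d_0=f_0$ and $d_j=f_j-f_{j-1}$. An adapted sequence $(d_j')$ is *tangent* to $(d_j)$ if $d_0'=d_0$ and $d_j',d_j$ have the same conditional law given the past.

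Let $\beta_n(X)$ and $\tau_n(X)$ be the least constants such that, for all $X$-valued martingales, all tangent sequences and all signs,
$$\Big\|\sum_{j=0}^n\pm d_j\Big\|_r\le\beta_n\|f_n\|_r,\qquad \Big\|\sum_{j=0}^n\pm d_j'\Big\|_r\le\tau_n\|f_n\|_r .$$
By convexity, the signs may be replaced by numbers in $[-1,1]$. Both constants are finite and nondecreasing in $n$, and $\beta_n\le\tau_n$. Fubini's theorem gives the same constants for $L_r(E)$ as for $E$.

The *UMD constant* of $X$ is $\beta(X)=\sup_n\beta_n(X)$, and $X$ is a *UMD space* if it is finite. The constant depends on $r$, but its finiteness does not [9].

**Lemma 2.3.** (i) [4] $\beta(\mathbb R)=\max\{r,r'\}-1$.

(ii) (Hitczenko, McConnell; see [9, Section 4.4].) *In a UMD space, $\sup_n\tau_n<\infty$.*

(iii) [19] *If $X$ is $q$-uniformly convex and $p$-uniformly smooth, there is $K$ such that every $X$-valued martingale satisfies*
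$$K^{-1}\Big\|\Big(\sum\|d_j\|^q\Big)^{1/q}\Big\|_2\le\|f_n\|_2\le K\Big\|\Big(\sum\|d_j\|^p\Big)^{1/p}\Big\|_2 .$$

**Lemma 2.4.** (Lyapunov's convexity theorem.) *Let finitely many integrable real functions on a measurable set $I\subset[0,1]$ be given, together with a probability vector $(\pi_j)$. There is a measurable partition $(I_j)$ of $I$ with $\int_{I_j}g=\pi_j\int_Ig$ for every $j$ and every given function $g$.*

**Lemma 2.5.** [11, Theorem 1.f.1] *Let $1<p\le2\le q<\infty$. A Banach lattice that is $p$-convex and $q$-concave with constants one is $q$-uniformly convex and $p$-uniformly smooth.*

## 3. Main Results

We first state the problem and the algorithm. We then prove the upper bound and show that it cannot be improved.

A *deterministic method* makes $n$ calls to $C_1$ or $C_2$, choosing each set and kernel from the earlier answers, and outputs a point $\hat x$. Define
$$\mathcal E_n(X)=\inf_{\text{methods}}\ \sup\ \max_{i=1,2}\operatorname{dist}(\hat x,C_i).$$
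The supremum is over all closed convex sets $C_1,C_2$ with a common point in the closed unit ball, and over all valid answers. Let $\mathcal E_n^B(X)\ge\mathcal E_n(X)$ be the same quantity when only Bregman projections are allowed.

Fix $n\ge2$ and $\theta\in\{0,1\}$. The choice $\theta=0$ gives the sharp constant, and $\theta=1$ gives kernels that are subdifferentials. Put
$$\varepsilon_k=(-1)^{k+1},\qquad w_1=w_n=\tfrac12,\qquad w_k=1\ \ (1<k<n),$$
$$\sigma_k=\varepsilon_kw_k,\qquad s_k=\sigma_1+\dots+\sigma_k .$$
Then $s_0=s_n=0$ and $|s_k|\le\frac12$. The odd weights and the even weights each sum to $(n-1)/2$. Let
$$\kappa=\tfrac12\beta_n(X)+\theta\tau_n(X),\qquad V(x,y)=\kappa\Big(\frac{\|x\|^r}{r}+\frac{\|y\|^{r'}}{r'}\Big).$$
For $0\le k\le n$ and $u\in X\times X^*$ define
$$\Psi_k(u)=\inf\mathbb E\Big[V(f_n,g_n)-\sum_{j=k+1}^n\langle s_jd_j-\theta\sigma_jd_j',\,d_j^*\rangle\Big]. \tag{3.1}$$
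The infimum runs over martingales $(f_j,g_j)_{j=k}^n$ in $X\times X^*$ that start at $u$ and have differences $(d_j,d_j^*)$, and over sequences $(d_j')$ tangent to $(d_j)$. These functions do not depend on $A$ or $B$.

Starting from $\Lambda_0=0$, perform the following steps for $k=1,\dots,n$:
$$\begin{cases}
h_k(x,y)=\langle x,y\rangle+w_k^{-1}(\Psi_k-\Lambda_{k-1})(x,-\varepsilon_ky),\\
\text{choose a kernel }M_k\text{ with }F_{M_k}\le h_k,\\
\text{call }A\ (k\text{ odd})\text{ or }B\ (k\text{ even})\text{ with }M_k,\text{ obtaining }(x_k,x_k^*),\\
z_k=(x_k,\varepsilon_kx_k^*),\\
\Lambda_k(u)=\Lambda_{k-1}(u)+\sigma_kc(z_k-u).
\end{cases} \tag{3.2}$$
The outputs are
$$\bar x_A=\frac2{n-1}\sum_{k\text{ odd}}w_kx_k,\qquad \bar x_B=\frac2{n-1}\sum_{k\text{ even}}w_kx_k .$$
Note that $\Lambda_k-s_kc$ is affine. Our first lemma supplies the kernels.

**Lemma 3.1.** *Let $h:X\times X^*\to\mathbb R$.*

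(a) *If $\mathbb Eh(\xi,\eta)\ge\langle\mathbb E\xi,\mathbb E\eta\rangle$ for all random pairs $(\xi,\eta)$, then some kernel $M$ satisfies $F_M\le h$.*

(b) *If $\mathbb Eh(\xi,\eta)\ge\mathbb E\langle\xi',\eta\rangle$ whenever $\xi'$ has the law of $\xi$, then some kernel $M=\partial\varphi$, with $\varphi$ continuous and convex, satisfies $F_M\le h$.*

*Proof.* (a) The hypothesis says that the convex envelope of $h$ majorizes $c$. The infimum of a chain of convex majorants of $c$ is again such a majorant. Zorn's lemma therefore gives a minimal one below $h$. Apply Lemmas 2.1(ii) and 2.2.

(b) We follow Rockafellar's construction of a potential for a cyclically monotone operator. Put
$$\varphi(v)=\sup\sum_{i=0}^m\big[\langle v_{i+1},y_i\rangle-h(v_i,y_i)\big],$$
where the supremum is over finite chains with $v_0=0$ and $v_{m+1}=v$.

Close such a chain into a cycle by appending the pair $(v,0)$. Apply the hypothesis to $(\xi,\eta,\xi')=(v_i,y_i,v_{i+1})$ with $i$ uniform on the cycle. This gives $\varphi(v)\le h(v,0)$. Thus $\varphi$ is finite, convex and lower semicontinuous, hence continuous.

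Extending a chain by one step gives
$$\varphi(v)\ge\varphi(x)+\langle v,y\rangle-h(x,y).$$
Therefore $F_{\partial\varphi}(x,y)\le\varphi(x)+\varphi^*(y)\le h(x,y)$, and Lemma 2.2 applies. □

**Lemma 3.2.** *We have $0\le\Psi_0\le\dots\le\Psi_n=V$. Moreover,*
$$\Psi_{k-1}(x,y)=\inf\mathbb E\big[\Psi_k(\xi,\eta)-\langle s_k(\xi-x)-\theta\sigma_k(\xi'-x),\,\eta-y\rangle\big], \tag{3.3}$$
*where $(\xi,\eta)$ has mean $(x,y)$ and $\xi'$ has the law of $\xi$.*

*Proof.* By orthogonality of martingale differences, the expectation of the sum in (3.1) equals
$$\mathbb E\Big\langle\sum_{j>k}(s_jd_j-\theta\sigma_jd_j'),\,g_n\Big\rangle\le\kappa\|f_n\|_r\|g_n\|_{r'}\le\mathbb EV(f_n,g_n).$$
Hence $\Psi_k\ge0$. Constant martingales give $\Psi_k\le V$, with equality for $k=n$.

Conditioning on the first step gives "$\ge$" in (3.3). Attaching a nearly optimal continuation to each outcome of $(\xi,\eta,\xi')$ gives "$\le$". A constant first step shows that $\Psi_{k-1}\le\Psi_k$. □

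**Theorem 3.3.** *Let $A,B$ be maximal monotone operators on a reflexive space $X$, and let $n\ge2$. Algorithm (3.2) is well defined, and for $\theta=1$ its kernels can be taken to be subdifferentials of continuous convex functions. For all $x\in X$, $a\in Ax$, $b\in Bx$ and $y\in X^*$,*
$$\langle\bar x_A-x,a\rangle+\langle\bar x_B-x,b\rangle+\langle\bar x_B-\bar x_A,y\rangle\le\frac{2V(x,y)}{n-1}. \tag{3.4}$$
*In particular,*
$$\mathcal E_n(X)\le\frac{\beta_n(X)}{2(n-1)},\qquad \mathcal E_n^B(X)\le\frac{3\tau_n(X)}{2(n-1)}. \tag{3.5}$$

*Proof.* We show by induction that $\Lambda_k\le\Psi_k$. This holds for $k=0$. Assume it for $k-1$.

Let $(\xi,\eta)$ have mean $(x,y)$, and let $\xi'$ have the law of $\xi$. Put
$$U=(\xi,-\varepsilon_k\eta),\quad u=\mathbb EU,\quad \Gamma=\mathbb E\langle\xi-x,\eta-y\rangle,\quad \Gamma'=\mathbb E\langle\xi'-x,\eta-y\rangle .$$
Since $\Lambda_{k-1}-s_{k-1}c$ is affine,
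$$\mathbb E\Lambda_{k-1}(U)=\Lambda_{k-1}(u)-\varepsilon_ks_{k-1}\Gamma .$$
By (3.3),
$$\mathbb E\Psi_k(U)\ge\Psi_{k-1}(u)-\varepsilon_ks_k\Gamma+\theta w_k\Gamma' .$$
Subtracting and using the induction hypothesis, we get $\mathbb E(\Psi_k-\Lambda_{k-1})(U)\ge w_k(\theta\Gamma'-\Gamma)$. Hence
$$\mathbb Eh_k(\xi,\eta)\ge\langle x,y\rangle+\theta\Gamma' .$$
This is the hypothesis of Lemma 3.1(a) if $\theta=0$, and of Lemma 3.1(b) if $\theta=1$. So $M_k$ exists.

Since $(x_k,-x_k^*)\in\operatorname{gr}M_k$, we have for all $(x,y)$
$$\langle x,y\rangle+\langle x_k-x,x_k^*+y\rangle\le F_{M_k}(x,y)\le h_k(x,y).$$
With $u=(x,-\varepsilon_ky)$, this reads $\sigma_kc(z_k-u)\le(\Psi_k-\Lambda_{k-1})(u)$. The induction is complete.

Because $s_n=0$, the inequality $\Lambda_n\le V$ says that
$$\sum_{k=1}^nw_k\langle x_k-x,x_k^*\rangle+\frac{n-1}2\langle\bar x_B-\bar x_A,y\rangle\le V(x,y).$$
By monotonicity, $x_k^*$ may be replaced by $a$ for odd $k$ and by $b$ for even $k$. This proves (3.4).

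Finally, take $A=N_{C_1}$, $B=N_{C_2}$, $a=b=0$, and a common point $x$ with $\|x\|\le1$. The supremum over $\|y\|=1$ gives
$$\|\bar x_A-\bar x_B\|\le\frac{2\kappa}{n-1}.$$
Since $\bar x_A\in C_1$ and $\bar x_B\in C_2$, their midpoint gives (3.5). □

For the lower bound we need a martingale whose pairing with one fixed vector alternates between exactly two values. A random delay produces one.

**Lemma 3.4.** *Let $l\ge0$ and $0<b<\beta_l(E)$. There are an $E$-valued random variable $f$ and an adapted $E^*$-valued sequence $Y_0,\dots,Y_{n+1}$ such that:*

(i) *$\|f\|_r\le1$, $\|Y_i\|_{r'}\le1$, and the conditional expectation of $Y_{i+1}$ given the past is $Y_i$;*

(ii) *$\alpha_i=\mathbb E\langle f,Y_i\rangle$ depends only on the parity of $i$, and $|\alpha_1-\alpha_0|\ge b/(n+l+1)$.*

*Proof.* Choose a martingale with differences $d_0,\dots,d_l$ and terminal value $f$ such that $\|f\|_r=1$ and some transform by signs has norm $b'\ge b$. Let $g$ be a norming functional of this transform, with $\|g\|_{r'}=1$. Write $g_j$ for its conditional expectations and $d_j^*$ for their differences.

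Multiply $f$ and $g$ by one independent random sign, revealed together with the first difference. Merge consecutive differences that carry equal signs in the transform, and append zero differences. After reindexing, and replacing $g$ by $-g$ if necessary, we have $g_0=0$ and $g_m=g$, where $m=l+1$, and
$$\sum_{j=1}^m(-1)^j\,\mathbb E\langle f,d_j^*\rangle=b' .$$

Extend $g_j$ constantly for $j\le0$ and for $j\ge m$. Let $T$ be independent of all of this, uniform on $\{0,\dots,m+n-1\}$, and known from the start. Put
$$Y_i=(-1)^Tg_{m-1+i-T}.$$
Property (i) holds for the correspondingly delayed filtration.

For $1\le i\le n+1$, the index $m-1+i-T$ takes each of the values $1,\dots,m$ with probability $1/(m+n)$. Therefore
$$\alpha_i-\alpha_{i-1}=(-1)^{m-1+i}\frac{b'}{m+n},$$
which gives (ii). □

We can now prove the main theorem.

**Theorem 3.5.** *Let $E$ be reflexive, $1<r<\infty$ and $X=L_r(E)$. For every $n\ge2$,*
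$$\frac{\beta_n(E)}{4n+2}\ \le\ \sup_{l\ge0}\frac{\beta_l(E)}{2(n+l+1)}\ \le\ \mathcal E_n(X)\ \le\ \frac{\beta_n(E)}{2n-2}.$$
*Consequently,*
$$\lim_{n\to\infty}2n\,\mathcal E_n(X)=\beta(E)\in[1,\infty].$$
*The lower bounds hold already for closed affine subspaces. They also hold for deterministic methods that use $n$ rounds, each consisting of finitely many simultaneous calls to both sets.*

*Proof.* The upper bound is (3.5), and the first inequality is the choice $l=n$. For the middle inequality, fix a method with $n$ rounds and take $f,Y_i,\alpha_i$ from Lemma 3.4.

While the method runs, we realize the finite filtration of that lemma by successively finer partitions of $[0,1]$. This turns each $Y_i$ into an element of the unit ball of $X^*$. Realize level $0$ arbitrarily. We keep a finite list of points of $X$, initially empty.

Suppose level $k$ has been realized. Consider an atom $I$ whose children have conditional probabilities $\pi_j$ and carry the values $y_j$ of $Y_{k+1}$. Apply Lemma 2.4 to the constant function $1$ and to all functions $\langle x(\cdot),y_j\rangle$ with $x$ in the list. Since $\sum_j\pi_jy_j$ is the value of $Y_k$ on $I$, the resulting realization of level $k+1$ satisfies
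$$\langle x,Y_{k+1}\rangle=\langle x,Y_k\rangle\quad\text{for every }x\text{ in the list}. \tag{3.6}$$

Once level $k$ is realized, define
$$D_k=\{x\in X:\ \langle x,Y_i\rangle=\alpha_i\text{ for all }i\le k\text{ with }i\equiv k \pmod 2\}.$$
This set contains the realization of the conditional expectation of $f$ at level $k$, so it is nonempty. The final sets will be $D_n$ and $D_{n+1}$. We name the one with odd index $C_1$ and the other $C_2$.

At the beginning of round $k+1$, level $k$ has been realized. Proceed as follows.

1. Answer the calls to the set of the parity of $k$ by calls to $D_k$, and add the resulting points to the list.
2. Realize level $k+1$.
3. Answer the remaining calls by calls to $D_{k+1}$, and add these points to the list.

After round $n$, add the output $\hat x$ to the list and realize level $n+1$.

Every answer is valid for the final sets. Indeed, let $(x,x^*)$ come from $D_k$, and let $C\subset D_k$ be the final set of the same parity. By (3.6), $\langle x,Y_i\rangle=\alpha_k$ for all $i\ge k$. Hence $x\in C$, and $x^*\in N_{D_k}(x)\subset N_C(x)$.

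The conditional expectation of $f$ at level $n+1$ lies in both final sets and has norm at most one. On the other hand, $\langle\hat x,Y_{n+1}\rangle=\langle\hat x,Y_n\rangle$ by (3.6). Therefore
$$\operatorname{dist}(\hat x,C_1)+\operatorname{dist}(\hat x,C_2)\ge|\langle\hat x,Y_n\rangle-\alpha_n|+|\langle\hat x,Y_n\rangle-\alpha_{n+1}|\ge\frac b{n+l+1}.$$
Letting $b\to\beta_l(E)$ proves the middle inequality. The limit follows by letting first $n$ and then $l$ tend to infinity. □

Theorems 3.3 and 3.5, together with Lemma 2.3(ii), give the following characterization.

**Corollary 3.6.** *For a reflexive space $E$ and $1<r<\infty$, the following are equivalent:*

(i) *$E$ is a UMD space;*

(ii) *$\mathcal E_n^B(L_r(E))=O(1/n)$;*

(iii) *$\liminf_n n\,\mathcal E_n(L_r(E))<\infty$.*

In the scalar case, Bregman projections attain the sharp constant.

**Corollary 3.7.** *For $X=L_p[0,1]$ with $1<p<\infty$,*
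$$\lim_n2n\,\mathcal E_n(X)=\lim_n2n\,\mathcal E_n^B(X)=\max\{p,p'\}-1 .$$

*Proof.* Take $r=p$ and $\theta=0$. By Theorem 3.5 and Lemma 2.3(i), it suffices to carry out the induction in Theorem 3.3 with subdifferential kernels.

Let $\psi_k$ be the functions (3.1) for the space $\mathbb R$, and use $\Psi_k(u)=\int\psi_k(u(t))\,dt$. By (3.3), $\psi_{k-1}-s_kc$ is the convex envelope of $\psi_k-s_kc$. In particular, every $\psi_k$ is continuous.

At step $k$, define $h$ like $h_k$, but with $\Psi_{k-1}$ in place of $\Psi_k$. Then $c\le h\le h_k$. Also $h(u)=\int h^t(u(t))\,dt$, where $h^t$ is convex on $\mathbb R^2$, is measurable in $t$, and satisfies
$$h^t(a,b)\le K(|a|^p+|b|^{p'})+\omega(t)$$
for some integrable $\omega\ge1$.

By the interchange of infimum and integral [20, Theorem 14.60], the function $\delta(t)=\inf(h^t-c)$ is integrable and $\int\delta\ge0$. Subtracting $\delta$ and enlarging $\omega$, we may assume that $h^t\ge c$.

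For each $t$, Lemma 3.1(a) gives a kernel on $\mathbb R$. Its domain is $\mathbb R$, as calls to singletons show. Any selection of it is a nondecreasing function $\nu_t$ with
$$(a-\xi)\nu_t(\xi)+\xi b\le h^t(a,b)\qquad(a,b,\xi\in\mathbb R). \tag{3.7}$$
To obtain a measurable choice, put
$$m_t(\xi)=\sup\Big\{\frac{\zeta b-h^t(a,b)}{\zeta-a}:\ a<\zeta\le\xi,\ b\in\mathbb R\Big\}.$$
This function is nondecreasing in $\xi$. It is jointly measurable, since rational parameters suffice. By (3.7), $m_t\le\nu_t$. Thus $m_t$ also satisfies (3.7): for $a<\xi$ by its definition, and for $a\ge\xi$ because $m_t\le\nu_t$.

Take $b=0$ and $a=\xi\pm\varrho$, with $\varrho=|\xi|+\omega(t)^{1/p}$. This gives $|m_t(\xi)|\le K'\varrho^{p-1}$. Hence
$$\varphi(x)=\int_0^1\!\!\int_0^{x(t)}m_t(\xi)\,d\xi\,dt$$
is continuous and convex on $L_p$. Its subgradients at $x$ lie almost everywhere between the one-sided limits of $m_t$ at $x(t)$, and (3.7) persists for such values. Integration gives $F_{\partial\varphi}\le h\le h_k$, as required. □

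**Corollary 3.8.** *If $X$ is $q$-uniformly convex and $p$-uniformly smooth, then $\mathcal E_n^B(X)=O(n^{-(1+1/q-1/p)})$.*

*Proof.* Take $r=2$. Tangent sequences satisfy $\sum\mathbb E\|d_j'\|^2=\sum\mathbb E\|d_j\|^2$. Lemma 2.3(iii) and Hölder's inequality give $\tau_n\le K^2(n+1)^{1/p-1/q}$. Apply (3.5). □

This recovers the exponent mentioned in the introduction. Example 4.2 shows that it is optimal for this class of spaces. We next record a parallel version for split feasibility problems.

**Corollary 3.9.** *Let $X_1,\dots,X_N$ be reflexive, let $S_i:X_1\to X_i$ be bounded linear operators with $S_1=I$, and let $Q_i\subset X_i$ be closed and convex. Suppose some $x_\star$ satisfies $S_ix_\star\in Q_i$ for all $i$ and $\sum_i\|S_ix_\star\|^r\le1$. Then $n\ge2$ steps produce a point $\hat x$ with*
$$\Big(\sum_i\operatorname{dist}(S_i\hat x,Q_i)^r\Big)^{1/r}\le\frac{\max_i\beta_n(X_i)}{n-1}.$$
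*Each odd step makes one call to every $Q_i$ in parallel. Each even step makes one call to the subspace $\{(S_ix)_i:x\in X_1\}$ of the product.*

*Proof.* Work in the $\ell_r$-sum of the $X_i$, with $\theta=0$ and $\kappa=\frac12\max_i\beta_n(X_i)$. Let $\Psi_k$ be the sum of the functions (3.1) of the factors. It satisfies $\Psi_0\ge0$, $\Psi_n=V$ and "$\le$" in (3.3), which is all that Theorem 3.3 uses.

Now $h_k=\sum_ih^i$ is separable. The numbers $\delta_i=\inf_U[\mathbb Eh^i(U)-c(\mathbb EU)]$ have nonnegative sum, as independent choices of $U$ show. At odd steps, apply Lemma 3.1(a) to each $h^i-\delta_i$ and use the product kernel. Define $\hat x$ by $\bar x_B=(S_i\hat x)_i$. The bound on $\|\bar x_A-\bar x_B\|$ gives the result. □

## 4. Examples

**Example 4.1 (an explicit method in $L_p$).** Let $X=L_p[0,1]$ with $1<p<\infty$, and let $J_px=|x|^{p-1}\operatorname{sgn}x$. We obtain (3.4) with $r=p$, and with a constant depending only on $p$ in place of $\kappa$, using only kernels of the form $J_p(\cdot-v)-v^*$.

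For $p\ge2$, take the function of Nazarov and Treil [15],
$$H(a,b)=|a|^p+|b|^{p'}+\tfrac{p'-1}6\,G(a,b),$$
$$G(a,b)=\begin{cases}a^2|b|^{2-p'},&|a|^p\le|b|^{p'},\\[2pt] \frac2p|a|^p+\big(\frac2{p'}-1\big)|b|^{p'},&|a|^p>|b|^{p'}.\end{cases}$$
For $p<2$, exchange the roles of $(a,p)$ and $(b,p')$.

The function $H$ is $C^1$. For $p\ge2$, put $\lambda=|b|^{2-p'}$. In the first region, the Hessian form of $G$ in the direction $(\xi,\eta)$ is at least
$$2\lambda\xi^2-4|\xi\eta|-\eta^2/\lambda\ \ge\ \lambda\xi^2-5\eta^2/\lambda .$$
So the Hessian form of $H$ is at least $\frac{p'-1}6(\lambda\xi^2+\eta^2/\lambda)$ there. In the second region, off the line $b=0$, the Hessian is diagonal, with entries locally bounded below by positive constants. Thus, for every $p$, the function $H$ is strictly convex, and it is locally strongly convex away from the origin.

For $\varrho\ge0$ define
$$\varphi_\varrho(\xi)=\frac{|\varrho+\xi|^p-\varrho^p}p-\varrho^{p-1}\xi,\qquad \Delta_\varrho(\xi,\eta)=\varphi_\varrho(\xi)+\varphi_\varrho^*(\eta)+\varphi_\varrho^*(-\eta).$$
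Young's inequality gives $\Delta_\varrho(\xi,\eta)\ge|\xi\eta|$. There is $K_p$ such that, with $\varrho=(|a|^p+|b|^{p'})^{1/p}$,
$$K_p\big[H(a+\xi,b+\eta)-H(a,b)-\nabla H(a,b)\cdot(\xi,\eta)\big]\ge3\Delta_\varrho(\xi,\eta). \tag{4.1}$$
To see this, scale $(a,\xi)$ by $t$ and $(b,\eta)$ by $t^{p-1}$, which reduces the claim to $\varrho\in\{0,1\}$. The case $\varrho=0$ is immediate. For $\varrho=1$, compare both sides with $\xi^2+\eta^2$ near zero and with $|\xi|^p+|\eta|^{p'}$ near infinity. Strict convexity and compactness handle the remaining range.

Put $V(u)=K_p\int H(u(t))\,dt$. In (3.2), choose the kernels by
$$\begin{cases}(v_k,v_k^*)=\operatorname{argmin}\,(V-\Lambda_{k-1}),\\ \varrho_k=(|v_k|^p+|v_k^*|^{p'})^{1/p},\\ M_kx=J_p(x-v_k+\varrho_k)-\varrho_k^{p-1}-\varepsilon_kv_k^* .\end{cases}$$
By (4.1), the minimization is convex and coercive. It decouples into problems in two real variables.

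We check that $\Lambda_{k-1}\le V$ implies $\Lambda_k\le V$. Write $u-(v_k,v_k^*)=(\xi,\eta)$ and $z_k-(v_k,v_k^*)=(\xi_0,\eta_0)$. The call gives $-\varepsilon_k\eta_0=\varphi_{\varrho_k}'(\xi_0)$ pointwise. By convexity and Young's inequality,
$$\varepsilon_k(\xi_0-\xi)(\eta_0-\eta)\le|\xi\eta|+\varphi_{\varrho_k}(\xi)+\varphi_{\varrho_k}^*(-\varepsilon_k\eta)\le2\Delta_{\varrho_k}(\xi,\eta).$$
Expanding $V-\Lambda_{k-1}$ at its minimizer and using (4.1), we obtain
$$(V-\Lambda_k)(u)\ge\big(3-\tfrac12-2\big)\int\Delta_{\varrho_k}(\xi,\eta)\,dt\ge0 .$$
Hence $\Lambda_n\le V$, and (3.4) follows as before. For the CFP, each call is a Bregman projection for the fixed function $\|\cdot\|^p/p$ onto a translate of $C_1$ or $C_2$.

**Example 4.2 (spaces with slower rates).** *Let $1<p\le2\le q<\infty$ with $p<q$. There is a $q$-uniformly convex, $p$-uniformly smooth space $X$ in which both $\mathcal E_n(X)$ and $\mathcal E_n^B(X)$ have exact order $n^{-(1+1/q-1/p)}$.*

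Superreflexive lattices without UMD go back to Bourgain [2]. We give a direct construction with the required growth of $\beta_n$.

Let $\mathcal T$ be the tree of finite words in the alphabet $\{-1,1\}^2$. For an infinite word $\omega$, let $\mathcal A_\omega$ be the set of its prefixes that are followed in $\omega$ by a letter with equal entries. Let $\mathcal D_\omega$ be the set of its other prefixes. Then
$$|\mathcal A_\omega\cap\mathcal D_{\omega'}|\le1, \tag{4.2}$$
because a common element must be the longest common prefix of $\omega$ and $\omega'$.

Let $W$ be the convex hull of the indicator functions of the sets $\mathcal D_\omega$, and put $\vartheta=p/q$. Let $E$ be the completion of the finitely supported functions on $\mathcal T$ under the norm
$$\|x\|^p=\sup_{\mu\in W}\sum_{v\in\mathcal T}|x(v)|^p\mu(v)^{1-\vartheta}.$$
As a supremum of weighted $\ell_p$ seminorms, this norm is $p$-convex with constant one.

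For a convex combination $\mu=\sum_i\lambda_i\mu_i$ of elements of $W$, Hölder's inequality gives
$$\Big(\sum_i|x_i(v)|^q\Big)^{\vartheta}\mu(v)^{1-\vartheta}\ge\sum_i\lambda_i^{1-\vartheta}|x_i(v)|^p\mu_i(v)^{1-\vartheta}.$$
Sum over $v$ and optimize over the $\mu_i$ and $\lambda_i$. This shows that $E$ is $q$-concave with constant one. The space $X=L_2(E)$ inherits both properties by Minkowski's inequality, so Lemma 2.5 applies to it.

Now let $\omega=((\xi_k,\eta_k))_{k\ge1}$ have independent uniform letters. Let $e_k$ be the unit vector at its prefix of length $k-1$. Consider the martingale differences
$$\xi_1e_1,\ \eta_1e_1,\ \dots,\ \xi_me_m,\ \eta_me_m .$$
Their sum has entries $\pm2$ on at most $m$ points of $\mathcal A_\omega$ and vanishes elsewhere. By (4.2) and Hölder's inequality, its norm is at most $2m^{1/q}$.

Their alternating sum has entries $\pm2$ on $N$ points of $\mathcal D_\omega$, where $\mathbb EN=m/2$. Its norm is at least $2N^{1/p}$, so its $L_2$ norm is at least $2(m/2)^{1/p}$. Thus, for $r=2$,
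$$\beta_{2m}(E)\ge2^{-1/p}\,m^{1/p-1/q}.$$
Theorem 3.5 and Corollary 3.8 complete the proof.

For $q=2$, the exponent $3/2-1/p$ takes every value in $(1/2,1)$. Hence, under the geometric hypothesis of [17], no rate $O(n^{-\gamma})$ with a fixed $\gamma>1/2$ can be guaranteed in all spaces by deterministic projection methods.
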